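# An exactly linear frequency band for the generalized first-order reset element

Claude

*Autonomous unpublished manuscript*

## Abstract

Reset elements give a phase advantage near cross-over, at the cost of harmonics and a loss of superposition at lower frequencies. For the generalized first-order reset element (GFORE), a recent shaping filter of order $p$ attenuates these harmonics at $40(p+1)$ dB/dec. This paper removes them altogether on a prescribed band, using one filter state and feedback from the reset state to the reset condition. For every bounded input with spectrum strictly below a chosen cut-off, and every initial state, the output converges exponentially to that of the base linear system. For every sinusoid above the cut-off, the element becomes the conventional GFORE after a finite time, provided that its two states start unequal. The reset set lies in two planes. One plane also gives the linear band, but we prove that an element with such a band and a single linear trigger has the usual two-reset response only at isolated frequencies. Sufficient conditions are given for closed-loop stability and for convergence to the linear steady state. The construction has a logarithmic activation time and a noise bound exponential in the number of tones. We show that no causal element can improve either order of growth while keeping the other.

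## 1. Introduction

Bode's gain–phase relation restricts every linear time-invariant (LTI) controller, and reset control (Clegg, 1958; Beker et al., 2004) is one way around it. The sinusoidal-input describing function of the GFORE has less phase lag than its base linear system (Guo et al., 2009). The jumps responsible for this also generate harmonics, which are measured by the higher-order sinusoidal-input describing functions, or HOSIDFs (Saikumar et al., 2021). Ideally, the element would reset near cross-over and be linear in the band occupied by references and disturbances.

Several designs approach this ideal. Karbasizadeh et al. (2020) shape the phase of the reset state relative to the trigger, so that the harmonics vanish at isolated frequencies and are small nearby. Zhang and HosseinNia (2024) use a shaping filter to reduce harmonics and multiple resets in closed loop. The closest work is that of Hosseini, Kostić and HosseinNia (2026), whose coefficient conditions give a HOSIDF slope of $40(p+1)$ dB/dec with a filter of order $p$. They also apply a six-tone superposition test and observe that its error falls as $p$ grows.

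In all these designs the trigger is a filtered version of the input, and some nonlinearity remains in the band. A timer that inhibits resets after long half-periods would remove it for single sinusoids. It would fail for multi-sines, since even two slow tones can have arbitrarily close zero crossings.

We instead let the reset condition depend on the element's deviation from its base linear response. Each reset multiplies this deviation by at most a fixed factor, and the deviation decays between resets. Which effect prevails depends on the long-run density of zero crossings, and bandwidth limits that density. The deviation variable was used for analysis by Kaczmarek et al. (2022). Conic reset sets appear in Zaccarian et al. (2005), and balancing jumps against decay is the average dwell-time argument for impulsive systems (Hespanha et al., 2008). To our knowledge, the resulting reset laws and their exactly linear band are new.

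There are three contributions.

1. We construct a two-state element whose HOSIDFs and steady-state superposition error are zero below a cut-off. From unequal initial states, its describing functions above the cut-off are exactly those of the conventional GFORE. A variant with a single linear trigger is also analyzed.
2. We give sufficient conditions for closed-loop input-to-state stability and for local convergence to the linear steady state. For the single-trigger variant we also give a global convergence condition.
3. We prove lower bounds that account for the feedback path, the second reset plane, the activation time and the noise bound.

Section 2 fixes notation, Section 3 presents the design, and Section 4 treats superposition. Section 5 closes the loop, Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Reset element

Time is scaled so that the corner frequency is $\omega_r=1$. Direct feedthrough only adds a linear term and is omitted. The GFORE with continuous input $u$, output $x$ and reset coefficient $\gamma\in(-1,1)$ is

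$$
\dot x=-x+u\quad\text{between resets},\qquad x^+=\gamma x\quad\text{at resets}. \tag{1}
$$

Signals are taken left-continuous. The base linear system (BLS) is $R(s)=1/(1+s)$. The conventional GFORE resets when $u=0$, and a shaped GFORE resets when $e_r=C_s(s)u$ vanishes.

Let $y$ be a copy of the BLS that is never reset, and let $q=x-y$. Then

$$
\dot y=-y+u,\qquad \dot q=-q,\qquad q^+=\gamma q-(1-\gamma)y. \tag{2}
$$

We also use $Y=e^ty$ and $Q=e^tq$. Thus $\dot Y=e^tu$, and $Q$ is constant between resets.

### 2.2. Describing functions

For $u=\sin\omega t$, define

$$
H_n(\omega)=\lim_{t\to\infty}\frac{2j}{t}\int_0^t x(s)e^{-jn\omega s}\,ds,\qquad n\ge1.
$$

This is the usual definition when the steady state is periodic. The BLS has $H_n=\delta_{n1}R(j\omega)$, where $\delta_{n1}$ is the Kronecker symbol. The conventional GFORE has no even harmonics, and for odd $n$ (Saikumar et al., 2021)

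$$
H_n^{\rm G}(\omega)=R(jn\omega)\left[\delta_{n1}+\frac{2j}{\pi}\,\frac{\omega^2}{1+\omega^2}\,\frac{(1-\gamma)(E+1)}{E+\gamma}\right]. \tag{3}
$$

Here and below, $h=\pi/\omega$ and $E=e^h$.

### 2.3. Band-limited inputs

Let $\mathcal B_\Omega$ be the set of bounded real functions on $\mathbb R$ with spectrum in $[-\Omega,\Omega]$. These extend to entire functions of exponential type at most $\Omega$. Let $\mathcal M_{m,\Omega}\subset\mathcal B_\Omega$ consist of the multi-sines $\sum_{i=1}^m a_i\sin(\nu_it+\phi_i)$ with $0\le\nu_i\le\Omega$. We need two classical zero counts.

**(Z1)** A nonzero member of $\mathcal M_{m,\Omega}$ has at most $\Omega\ell/\pi+2m-1$ zeros in any closed interval of length $\ell$ (Pólya and Szegő, 1972, Part Three, Problem 206.2).

**(Z2)** A nonzero member of $\mathcal B_\Omega$ has at most $\Omega t/\pi+o(t)$ zeros in $[0,t]$. This follows from the Cartwright–Levinson theorem (Levin, 1996, Lecture 17).

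## 3. Reset Law Design for Elimination of HOSIDFs

Choose a cut-off $\omega_0>0$ and set

$$
M=e^{\pi/\omega_0},\qquad k=\frac{M+\gamma}{1-\gamma},\qquad k_0=\frac{\min\{1,1+\gamma\}}{1-\gamma}. \tag{4}
$$

Then $0<k_0<k$.

**Definition 1.** The elements $\mathcal R_1$ and $\mathcal R_2$ have states $(x,y)$, follow (1)–(2), and reset on the respective sets

$$
\mathcal F_1=\{q\ne0,\ y=kq\},\qquad
\mathcal F_2=\mathcal F_1\cup\{q\ne0,\ u=0,\ k_0\le y/q\le k\}.
$$

Thus $\mathcal R_1$ is an ordinary zero-crossing GFORE with the trigger

$$
e_r=(1+k)R(s)u-kx,
$$

which consists of a first-order shaping filter and one feedback gain. The element $\mathcal R_2$ also accepts conventional resets inside a sector. Neither law uses a clock or an amplitude threshold.

**Lemma 1.** *For both elements, each reset satisfies*

$$
yq>0,\qquad q^+=-\rho q,\qquad \rho_0\le\rho\le M,\qquad |q^+|\le |y|/k_0,
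$$

*where $\rho_0=\min\{1,1-\gamma\}$. On $\mathcal F_1$, $\rho=M$. The signs of $y$ at consecutive resets alternate. If $N(t)$ counts the resets in $[0,t)$, then*

$$
|q(t)|\le |q(0)|\,e^{-t}M^{N(t)}, \tag{5}
$$

*with equality for $\mathcal R_1$.*

**Proof.** At a reset, $y/q\in[k_0,k]$. By (2),

$$
\rho=(1-\gamma)\,y/q-\gamma, \tag{6}
$$

which maps $[k_0,k]$ onto $[\rho_0,M]$. Moreover, $|q^+|/|y|=(1-\gamma)\rho/(\rho+\gamma)$. The factor $\rho/(\rho+\gamma)$ is at most $1$ if $\gamma\ge0$. It is at most $1/(1+\gamma)$ if $\gamma<0$, since then $\rho\ge1$. Finally, $q$ changes sign at each reset and decays as $e^{-t}$ in between. This gives the alternation and (5). ∎

Just after a reset $y/q<0$, so a second reset cannot follow immediately. If reset instants accumulate at a finite time, the alternation forces $y\to0$, hence $q\to0$, and we continue the solution with $q\equiv0$. This cannot happen for $\mathcal R_1$ or for $\gamma\le0$, where $|Q|$ is nondecreasing. Nor can it happen for analytic inputs.

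The first theorem gives the linear band.

**Theorem 1.** *Let $0<\Omega<\omega_0$ and $\lambda=1-\Omega/\omega_0$. The following hold for both elements and every initial state.*

*(i) If $u\in\mathcal B_\Omega$, then $\limsup_{t\to\infty}t^{-1}\ln|q(t)|\le-\lambda$.*

*(ii) If $|u-v|\le\varepsilon$ on $[0,t]$ for some $v\in\mathcal M_{m,\Omega}$, then*

$$
|q(t)|\le M^{2m+1}\max\{|q(0)|e^{-\lambda t},\ \varepsilon/k_0\}. \tag{7}
$$

**Proof.** See Appendix A.

The bound (7) does not depend on the amplitudes, phases or spacing of the tones. The noise $u-v$ may have any spectrum.

Above the cut-off, the linear response is unstable and the reset action sustains itself.

**Theorem 2.** *Let $u=\sin\omega t$ with $\omega>\omega_0$, and let $q(0)\ne0$. After a finite time, the reset instants of $\mathcal R_2$ are exactly the zeros of $u$. Together with Theorem 1, this gives, for all $n\ge1$ and $q(0)\neq0$,*

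$$
H_n(\omega)=\begin{cases}\delta_{n1}R(j\omega),&0<\omega<\omega_0,\\[2pt] H_n^{\rm G}(\omega),&\omega>\omega_0.\end{cases} \tag{8}
$$

**Proof.** See Appendix B.

There is no transition band in (8), and none of the phase advantage above $\omega_0$ is lost. The single-trigger element also has a phase advantage.

**Theorem 3.** *Let $u=\sin\omega t$, where $\omega/\omega_0>1$ is irrational, and let $q(0)\ne0$. Put $\kappa=(M+1)/(\pi k\ln M)$, and let $\sigma$ be the unique root in $(0,\pi)$ of*

$$
e^{-\sigma/\omega}(\sin\sigma+\omega\cos\sigma)=\omega e^{-2\pi/\omega}. \tag{9}
$$

*Then $\mathcal R_1$ resets at the mean rate $\omega_0/\pi$. It has $H_n=0$ for even $n$, and for odd $n$*

$$
H_n(\omega)=R(jn\omega)\left[\delta_{n1}+j\kappa\int_0^\sigma e^{jn\theta}\sin\theta\,d\theta\right]. \tag{10}
$$

*In particular, $\operatorname{Im}\{H_1(\omega)/R(j\omega)\}=\tfrac12\kappa\sin^2\sigma>0$.*

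**Proof.** See Appendix C.

The reset rate shows that $\mathcal R_1$ skips some half-periods and that its response is not $2\pi/\omega$-periodic. For loop shaping, $\mathcal R_2$ is therefore the better choice.

## 4. Superposition Law Assessment

The test of Hosseini et al. (2026) compares the response to a sum of tones with the sum of the individual responses.

**Corollary 1.** *Let $u_1,\dots,u_l\in\mathcal B_\Omega$ with $\Omega<\omega_0$. For either element, let $x_i$ be the response to $u_i$ and $x$ the response to $\sum_iu_i$, from arbitrary initial states. Then $x-\sum_ix_i\to0$ exponentially.*

**Proof.** We have $x-\sum_ix_i=(y-\sum_iy_i)+q-\sum_iq_i$. The first term is a multiple of $e^{-t}$, and Theorem 1 applies to the others. ∎

Their example has $\gamma=0$, a corner frequency of 100 Hz, and six tones between 1 and 50 Hz. Place the cut-off at 75 Hz. Then $M=k=e^{4\pi/3}\approx65.9$, $k_0=1$ and $\lambda=1/3$. If all seven runs start from $(x,y)=(\eta,0)$ with $\eta\ne0$, then (7) gives

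$$
\Big|x(t)-\sum_{i=1}^6x_i(t)\Big|\le(M^{13}+6M^3)\,e^{-t/3}|\eta|.
$$

From 0.5 s onward, that is, for $t\ge100\pi$, this is below $2\times10^{-22}|\eta|$ for all amplitudes and phases. At 100 Hz, (3) and (8) show that $\mathcal R_2$ has the full conventional phase advantage, $\arctan((1+e^{-\pi})/\pi)\approx18.4^\circ$.

## 5. Closed-Loop Results

Connect either element to a finite-dimensional LTI system with a continuous exogenous input $w$. Assume that its transfer function $-P(s)$ from $x$ to $u$ is strictly proper. Collect $y$ and the states of this system in $\xi$. Substituting $x=y+q$ gives

$$
\dot\xi=A\xi+Bq+B_ww,\qquad y=C\xi,\qquad CB=0.
$$

Here $A$ is the state matrix of the base linear loop, and

$$
T(s):=\frac{P(s)R(s)}{1+P(s)R(s)}=-C(sI-A)^{-1}B.
$$

Lemma 1 remains valid in closed loop. Its bound on $q^+$ and Gronwall's inequality exclude finite escape.

Assume that $A$ is Hurwitz. Call $w$ *in-band* if its components are multi-sines with frequencies at most $\Omega<\omega_0$. For such $w$, let $\xi_w$ be the steady state of the base linear loop, and put $y_w=C\xi_w$.

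**Theorem 4.** *Under these assumptions, the following hold.*

*(i) Let $\beta=(M-1)/(2k)$. With either element, the loop is input-to-state stable if*

$$
\beta\big(\operatorname{Re}T(j\omega)+\omega\operatorname{Im}T(j\omega)\big)<1\qquad\text{for all }\omega\ge0. \tag{11}
$$

*(ii) Let $w$ be in-band and $\inf_{t\in\mathbb R}\max\{|y_w|,|\dot y_w|\}>0$. With either element, the solution $(\xi,q)=(\xi_w,0)$ is locally exponentially stable.*

*(iii) Let $A+I$ be Hurwitz and $\int_0^\infty e^t|Ce^{At}B|\,dt<k$. With $\mathcal R_1$, every solution converges exponentially to $(\xi_w,0)$, for every in-band $w$.*

*(iv) Let $\omega>\omega_0$. Consider a solution of the loop with the conventional GFORE in which $u$ and $x$ change sign under a shift by $\pi/\omega$, and $u$ has exactly one zero per half-period. With $y$ the periodic response of $R$ to $u$, it is also a solution of the loop with $\mathcal R_2$.*

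**Proof.** See Appendix D.

The hypothesis on $y_w$ in (ii) holds whenever $y_w$ is periodic and has only simple zeros. Part (iv) carries over two-reset responses above the cut-off, but makes no claim about their attractivity.

As an example, take $\gamma=0$, $\omega_0=1$ and $P(s)=(7s+8)/(s^2+5s)$, realized minimally. The base linear loop crosses over at $\sqrt2$, and $T=(7s+8)/(s+2)^3$. Condition (11) holds because $\beta<1/2$ and $|(1+j\omega)T(j\omega)|<2$. The impulse response of $T$ is $(7t-3t^2)e^{-2t}$, so the integral in (iii) is at most $13<e^\pi=k$.

## 6. Lower Bounds

### 6.1. A single linear trigger

Any trigger formed from $u$ and $x$ by stable proper real-rational filters can be written as

$$
e_r=C_s(s)u+C_f(s)q, \tag{12}
$$

with $C_s$ and $C_f$ of the same kind. A reset occurs when $e_r=0$ and $x\ne0$. A *two-reset response* to $\sin\omega t$ is a solution that changes sign under a shift by $\pi/\omega$ and has exactly one reset per half-period.

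**Theorem 5.** *Suppose that, for all $\omega$ in some open interval, the BLS steady-state response to $\sin\omega t$ is a solution of the GFORE with trigger (12). Then $C_s=cR$ for a constant $c\ne0$. If $C_f=0$, the BLS steady state is a solution at every frequency. For any $C_f$, two-reset responses exist only at isolated frequencies.*

**Proof.** See Appendix E.

A shaping filter without feedback, of whatever order, therefore cannot combine a linear band with a phase advantage. With feedback it can, by Theorem 3. No trigger of the form (12), however, reproduces the behavior of $\mathcal R_2$.

### 6.2. Arbitrary causal elements

The construction has two costs. The constant in (7) is exponential in $m$, and a small deviation needs time to grow.

To quantify the second cost, take $u=\sin\omega t$ with $\omega>\omega_0$. Start from $q(0)=\eta>0$ and $y(0)=-\alpha$, where $\alpha=\omega/(1+\omega^2)$. Then $Y(ih)=(-1)^{i+1}\alpha E^i$. The $i$th half-period contains one reset, with $\rho=M$, as long as $k\eta M^{i-1}\le\alpha E^i$. Hence $|q|$ exceeds $\alpha E/k$ within the time

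$$
g^{-1}\ln(1/\eta)+O(1),\qquad g=h^{-1}\ln(M/E)=\omega/\omega_0-1.
$$

In the next theorem, $\mathcal D_\eta u$ represents the deviation of an arbitrary causal element from its linear model. The parameter $\eta$ may index initial states or different designs.

**Theorem 6.** *Fix $\Omega,\omega,d>0$. Let $\mathcal D_\eta$, $0<\eta\le1$, be causal operators such that*

$$
|(\mathcal D_\eta u)(t)|\le K_m(\eta+\varepsilon)
$$

*whenever $u$ is within $\varepsilon$ of a member of $\mathcal M_{m,\Omega}$ on $[0,t]$. Let $\tau(\eta)$ be the infimum of the times at which $|\mathcal D_\eta u|\ge d$ for $u=\sin\omega t$.*

*(i) If $\tau(\eta)\le g^{-1}\ln(1/\eta)+O(1)$ for some $g>0$, then*

$$
\liminf_{m\to\infty}\frac{\ln K_m}{2m}\ge\min\{g/\omega,\ \ln4-1\}>0.
$$

*(ii) If $K_m\le K^m$ for some $K>1$ and all $m$, then $\liminf_{\eta\to0}\tau(\eta)/\ln(1/\eta)>0$.*

**Proof.** See Appendix E.

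Both elements satisfy these hypotheses with $K_m=M^{2m+1}\max\{1,1/k_0\}$. Their two orders of growth are therefore jointly optimal. We do not claim that the constants are.

## 7. Conclusion

One filter state and feedback into the reset condition replace the slope of $40(p+1)$ dB/dec by an exactly linear band. Below the cut-off, superposition holds asymptotically for all bounded band-limited inputs. For sinusoids above it, $\mathcal R_2$ recovers the conventional GFORE from any initial state with $x\ne y$.

These results concern the ideal continuous-time element, in which $x$ and $y$ have the same corner frequency. Sampling, mismatch between the two states, global closed-loop convergence for $\mathcal R_2$, and experimental validation are left open.

## Appendix A. Proof of Theorem 1

Suppose that $\dot y_v=-y_v+v$ and that $y_v$ takes strictly alternating signs at $N\ge2$ increasing instants. Since $(e^ty_v)'=e^tv$, the mean value theorem gives $N-1$ intermediate instants at which $v$ takes strictly alternating signs. Thus $v\not\equiv0$, and $v$ has at least $N-2$ zeros between the first and last instants.

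*Part (i).* Apply this observation with $v=u$. Lemma 1 and (Z2) give $N(t)\le\Omega t/\pi+o(t)$. Since $M^{\Omega/\pi}=e^{\Omega/\omega_0}$, the claim follows from (5).

*Part (ii).* We may assume $q(t)\ne0$, so that only finitely many resets precede $t$. Take $y_v(0)=y(0)$. Then $|y-y_v|\le\varepsilon$ on $[0,t]$.

Call a reset *regular* if $y_vq>0$ there. At an irregular reset, $yq>0\ge y_vq$. Hence $|y|\le\varepsilon$, and Lemma 1 gives $|q^+|\le\varepsilon/k_0$.

Let $t_0$ be the last irregular reset before $t$, or $t_0=0$ if there is none. The remaining $N$ resets are regular, so $y_v$ alternates in sign at them. The observation and (Z1) give

$$
N\le\Omega(t-t_0)/\pi+2m+1.
$$

These resets and the flow together multiply $|q|$ by at most

$$
e^{-(t-t_0)}M^N\le M^{2m+1}e^{-\lambda(t-t_0)}.
$$

The starting value is at most $\varepsilon/k_0$ if an irregular reset occurred, and is $|q(0)|$ otherwise. This proves (7). ∎

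## Appendix B. Proof of Theorem 2

Since $\omega>\omega_0$, we have $1<E<M$. For some constant $c$,

$$
Y=Y_\infty+c,\qquad Y_\infty(t)=e^t\,\frac{\sin\omega t-\omega\cos\omega t}{1+\omega^2}. \tag{13}
$$

The function $Y$ is strictly monotone on each $I_i=((i-1)h,ih]$. For large $i$, the values $Y_i=Y(ih)$ alternate in sign, and the ratios $E_i=|Y_{i+1}/Y_i|$ lie in $(1,M)$ and tend to $E$.

Because $Y$ takes every real value, at least one reset occurs. From then on $Y/Q\le k$, since this ratio is negative after each reset and triggers a reset on reaching $k$. We consider only large $i$, beyond the first reset, and write $Q_i=Q((i-1)h^+)$.

*Step 1: a scalar recursion.* If $Q_iY_i<0$, then $Y/Q_i$ decreases on $I_i$ from a value below $k$ to a negative value. No reset occurs in $I_i$, and $Q_{i+1}Y_{i+1}>0$.

If $Q_iY_i>0$, put

$$
z_i=\frac{Q_i}{(1-\gamma)Y_i},\qquad z_b=\frac1{M+\gamma},\qquad \bar z=\frac1{\min\{1,1+\gamma\}}.
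$$

On $I_i$, the ratio $Y/Q_i$ increases from a negative value to $1/((1-\gamma)z_i)$. There are three cases.

- If $z_i>\bar z$, the ratio stays below $k_0$. There is no reset in $I_i\cup I_{i+1}$, and $z_{i+2}=z_i/(E_iE_{i+1})$.
- If $z_b\le z_i\le\bar z$, the only reset in $I_i$ is at $ih$. By (6), it has $\rho=1/z_i-\gamma$.
- If $z_i<z_b$, there is an interior reset with $\rho=M$. After it, $Y/Q$ stays negative on $I_i$.

The first case cannot repeat forever, so $0<z_{i_0}\le\bar z$ for some $i_0$. In the other two cases $Q_{i+1}Y_{i+1}>0$, and

$$
z_{i+1}=\frac{\min\{Mz_i,\ 1-\gamma z_i\}}{E_i}. \tag{14}
$$

For $0<z\le\bar z$ we have $\rho_0\le1-\gamma z\le\bar z$. Hence (14) preserves the interval $[a,\bar z]$, where $a=\min\{z_{i_0},\rho_0/M\}$. It therefore holds for all $i\ge i_0$.

*Step 2: convergence.* Let $f(z)=\min\{Mz,1-\gamma z\}/E$ and $z_*=1/(E+\gamma)$, so that $z_*>z_b$. For $z\ge z_b$,

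$$
f(z)-z_*=-(\gamma/E)(z-z_*).
$$

For $a\le z<z_b$, we use $f(z)\le(1-\gamma z)/E$ and $f(z)=Mz/E$ to obtain, respectively,

$$
f(z)-z_*\le|\gamma|(z_*-z),\qquad
z_*-f(z)\le\Big(1-\big(\tfrac ME-1\big)\tfrac a{z_*}\Big)(z_*-z).
$$

Thus $|f(z)-z_*|\le\vartheta|z-z_*|$ on $[a,\bar z]$ for some $\vartheta<1$. Since $z_{i+1}=f(z_i)+o(1)$, it follows that $z_i\to z_*$.

Eventually, then, $z_b<z_i\le\bar z$, and the resets occur exactly at the instants $ih$. From that time $x$ is a solution of the conventional GFORE. Any two such solutions approach each other at least as fast as $e^{-t}$, so $H_n=H_n^{\rm G}$. ∎

## Appendix C. Proof of Theorem 3

We keep the notation (13) and put $y_\infty=e^{-t}Y_\infty$. By Lemma 1, the reset instants $t_0<t_1<\cdots$ are the successive times at which $Y_\infty$ reaches the levels

$$
c_i=kq(0)(-M)^i-c.
$$

For $r\ne0$, let $S(r)$ be the first time in $\mathbb R$ at which $Y_\infty=r$. For each sign of $r$, $S(r)$ increases with $|r|$. The identity $Y_\infty(t+h)=-EY_\infty(t)$ gives

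$$
S(-Er)=S(r)+h,\qquad S(r)=\ln|r|+O(1).
$$

*Step 1: eventually $t_i=S(c_i)$.* For large $i$, the levels alternate in sign and $|c_{i+1}|>E|c_i|$. Hence $S(c_{i+1})>S(c_i)$, and the equality $t_i=S(c_i)$ persists once it holds.

Call an interval between consecutive zeros of $Y_\infty$ a lobe. If $t_{i+1}\ne S(c_{i+1})$, then $c_{i+1}$ was already attained before $t_i$. The lobe after that of $t_i$ has the sign of $c_{i+1}$ and a larger peak than all earlier lobes, so it contains $t_{i+1}$. If this happened for all large $i$, then $|c_i|=O(E^i)$, contradicting $M>E$.

Therefore $t_i=S(c_i)=i\ln M+O(1)$ for large $i$, and the mean reset rate is $1/\ln M=\omega_0/\pi$.

*Step 2: averaging.* Let $G(\ell)$ be the value of $y_\infty(t)e^{-jn\omega t}$ at $t=S(e^\ell)$. This function is bounded, piecewise continuous and $2h$-periodic. The corresponding value at $t=S(-e^\ell)$ is $(-1)^{n+1}G(\ell-h)$.

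The function $Y_\infty$ increases on $(0,h)$, and its previous maximum is at $-h$. Equation (9) states that $Y_\infty(h-\sigma/\omega)=Y_\infty(-h)$, so it has a unique root in $(0,\pi)$. As $e^\ell$ runs over $(Y_\infty(-h),Y_\infty(h)]$, the variable $\ell$ covers one period and $t=S(e^\ell)$ covers $(h-\sigma/\omega,h]$. There $d\ell=(u/y_\infty)\,dt$, so the mean of $G$ is

$$
\bar G=\frac1{2h}\int_{h-\sigma/\omega}^h e^{-jn\omega t}\sin\omega t\,dt
=\frac{(-1)^n}{2\pi}\int_0^\sigma e^{jn\theta}\sin\theta\,d\theta.
$$

Now $\ln|c_i|=\ln|kq(0)|+i\ln M+o(1)$, and $(\ln M)/h=\omega/\omega_0$ is irrational. By Weyl's theorem, the even and odd subsequences are each equidistributed modulo $2h$. Since $y-y_\infty\to0$, the average of $y(t_i)e^{-jn\omega t_i}$ over $i$ is $\bar G$ for odd $n$ and zero for even $n$.

The jump of $q$ at $t_i$ is $J_i=-(M+1)y(t_i)/k$, and $q$ is bounded. Integration by parts gives

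$$
(1+jn\omega)\int_0^tq(s)e^{-jn\omega s}\,ds=\sum_{t_i<t}J_ie^{-jn\omega t_i}+O(1).
$$

Multiplying by $2jR(jn\omega)/t$, letting $t\to\infty$ and adding the contribution $\delta_{n1}R(j\omega)$ of $y$ proves the stated formulas. ∎

## Appendix D. Proof of Theorem 4

*Part (i).* We adapt the $H_\beta$ argument of Beker et al. (2004). The state $\chi=(\xi,q)$ flows with the Hurwitz matrix

$$
\mathcal A=\begin{pmatrix}A&B\\0&-1\end{pmatrix}
$$

and jumps along $b=(0,1)^\top$. With $c=(\beta C,1)$,

$$
c(sI-\mathcal A)^{-1}b=\frac{1-\beta T(s)}{1+s}.
$$

Since $T$ has relative degree at least two, (11) shows that the real part of this function at $s=j\omega$ is at least a positive multiple of $1/(1+\omega^2)$. It is therefore strictly positive real.

The Meyer–Kalman–Yakubovich lemma (Ioannou and Sun, 1996, Section 3.5), which does not require minimality, gives $\Pi\succ0$ with $\mathcal A^\top\Pi+\Pi\mathcal A\prec0$ and $\Pi b=c^\top$. Along flows, $V=\chi^\top\Pi\chi$ satisfies $\dot V\le-a_1V+a_2|w|^2$ for some $a_1,a_2>0$.

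At a reset, the jump is $J=-(1+\rho)q$. By (6),

$$
V^+-V=J(2q+2\beta y+J)=-(1+\rho)(\rho+\gamma)q^2\left[\frac{M-1}{M+\gamma}-\frac{\rho-1}{\rho+\gamma}\right].
$$

This is nonpositive, because $\rho+\gamma>0$ and $(\rho-1)/(\rho+\gamma)$ increases with $\rho$. Input-to-state stability follows.

*Part (ii).* Let $d$ be the infimum in the hypothesis, and put $\tilde\xi=\xi-\xi_w$. Then

$$
\dot{\tilde\xi}=A\tilde\xi+Bq,\qquad y-y_w=C\tilde\xi,\qquad \dot y-\dot y_w=CA\tilde\xi. \tag{15}
$$

On each component of $\{|y_w|<d\}$ we have $|\dot y_w|\ge d$. The component therefore has length at most 2 and contains exactly one zero of $y_w$.

Suppose that $|C\tilde\xi|<d$ and $|CA\tilde\xi|<d$ on $[0,t]$. Then every zero of $y$ in $[0,t]$ lies in such a component, and each component contains at most one. So $y$ has no more zeros in $[0,t]$ than $y_w$ has in $[-2,t+2]$.

If $y_w$ has $m$ tones, Lemma 1 and (Z1) give $N(t)\le\Omega(t+4)/\pi+2m$. Hence

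$$
|q(t)|\le M^{2m+4\Omega/\pi}|q(0)|e^{-\lambda t}.
$$

By (15), $|\tilde\xi(t)|\le L(|\tilde\xi(0)|+|q(0)|)e^{-\mu t}$ for constants $L,\mu>0$. For small initial errors, this keeps $|C\tilde\xi|$ and $|CA\tilde\xi|$ below $d/2$. By continuity, the estimates then hold for all $t$.

*Part (iii).* If $q(0)=0$, the loop is linear. Otherwise $|Q|$ is positive and nondecreasing, and (15) gives

$$
e^t|y(t)-y_w(t)|\le|Ce^{(A+I)t}\tilde\xi(0)|+|Q(t)|\int_0^\infty e^s|Ce^{As}B|\,ds.
$$

Thus $|y-y_w|<k|q|$ for all large $t$. At a reset $y=kq$, so $y_wq>0$ at every sufficiently late reset. The signs of $y_w$ at these resets alternate, and there are no such resets if $y_w\equiv0$. By (Z1), $N(t)\le\Omega t/\pi+O(1)$. Now (5) gives $q=O(e^{-\lambda t})$, and (15) completes the proof.

*Part (iv).* The signals $y$ and $q$ also change sign under a shift by $h$. Since $Y$ is strictly monotone between consecutive resets, it cannot vanish at both ends. By symmetry, $y\ne0$ at every reset.

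The symmetry of $q$ gives $q^+=-Eq$. By (2), $q\ne0$ and

$$
y/q=(E+\gamma)/(1-\gamma)\in(k_0,k)
$$

at each reset, so these instants lie in $\mathcal F_2$. Between resets, $u\neq0$ and $y/q=Y/Q$ increases from a negative value to the value displayed. Thus $\mathcal F_2$ is met at no other time. ∎

## Appendix E. Proofs of the Lower Bounds

**Proof of Theorem 5.** Let $F(s)=(1+s)C_s(s)$. In the BLS steady state, $e_r=F(s)x$. This state is a solution only if $x$ vanishes whenever $e_r$ does, which requires $F(j\omega)$ to be real and nonzero.

As this holds on an interval, $F(s)=F(-s)$ identically. All poles of $F$ lie in the open left half-plane, so by evenness it has none. Thus $F$ is an even polynomial of degree at most one, that is, a constant $c\ne0$. If $C_f=0$, then $e_r=cx$ in the BLS steady state at every frequency, and no reset is triggered.

Now consider a two-reset response with a jump $J\ne0$ at $t_0$. The earlier jumps are $(-1)^lJ$ at the instants $t_0-lh$. Just before $t_0$,

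$$
q=-\frac{J}{E+1},\qquad y=\frac{E+\gamma}{1-\gamma}\,q,\qquad
C_f(s)q=J\sum_{l\ge1}(-1)^l\psi(lh),
$$

where $\psi$ is the impulse response of $C_fR$. The condition $e_r(t_0)=0$ becomes

$$
\sum_{l\ge1}(-1)^l\psi(lh)=\frac{c\,(e^h+\gamma)}{(1-\gamma)(e^h+1)}.
$$

Both sides are analytic in $h>0$, since $\psi$ is a decaying exponential polynomial. As $h\to\infty$, the left side tends to $0$ and the right side to $c/(1-\gamma)\ne0$. The solutions $h$ are therefore isolated. ∎

**Proof of Theorem 6.** We use superoscillation, the ability of slow signals to imitate a fast one on a finite window (see Ferreira and Kempf, 2006).

For $0\le i\le2m-1$, the function $\nu^{-i}\sin^i(\nu t)\cos^{2m-1-i}(\nu t)$ contains only the frequencies $\nu,3\nu,\dots,(2m-1)\nu$. As $\nu\to0$, it tends to $t^i$ uniformly on bounded intervals. Every polynomial of degree below $2m$ is thus a uniform limit on $[0,t]$ of members of $\mathcal M_{m,\Omega}$.

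Interpolating the sinusoid at $2m$ Chebyshev nodes in $[0,t]$ gives such a polynomial, with error at most

$$
\frac{2(\omega t/4)^{2m}}{(2m)!}\le2\Big(\frac{e\omega t}{8m}\Big)^{2m}.
$$

Consequently, whenever $\tau(\eta)$ is finite,

$$
d\le K_m\left[\eta+2\Big(\frac{e\omega\,\tau(\eta)}{8m}\Big)^{2m}\right]\qquad\text{for all }m\ge1. \tag{16}
$$

For (i), take $m$ large and $\eta=c_1e^{-2mg/\omega}$, with the constant $c_1$ chosen so that $\tau(\eta)\le2m/\omega$. Then (16) gives

$$
K_m\ge\frac{d}{c_1e^{-2mg/\omega}+2(e/4)^{2m}}.
$$

For (ii), let $m$ be the largest integer with $K^m\eta\le d/2$, so that $m\sim\ln(1/\eta)/\ln K$ as $\eta\to0$. Then (16) gives

$$
\tau(\eta)\ge\frac{8m}{e\omega\sqrt K}\,(d/4)^{1/(2m)}.
$$

The two claims follow. ∎

## Appendix F. Practical Design Workflow

- Tune $\omega_r$ and $\gamma$ as for a conventional GFORE.
- Place $\omega_0$ between the tracking band and cross-over. In physical units, $M=e^{\pi\omega_r/\omega_0}$.
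- Add the non-resetting state $y$, compute $k$ and $k_0$ from (4), and reset on $\mathcal F_2$.
- Check that the base linear loop is stable and that (11) holds.
- Initialize with $x\ne y$.
- Long in-band operation makes $q$ very small and delays activation. To limit this, raise $|q|$ to a level $\eta$ whenever it falls to $\eta/2$. This gives up exact linearity. By (7), the deviation for an in-band input with $m$ tones then stays at most $M^{2m+1}\eta$ from the first such correction onward.
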